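# What Jumps Can Buy in Random-Walk Learning: A Golden-Ratio Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Dwyer and El Rouayheb analyze random-walk SGD with and without jumps, which are hops that carry the model without updating it. Their complexity bound is the product $\kappa S/\eta$, where $\kappa$ is the condition number, $\eta$ is the spectral gap, and $S$ is the noise level relative to the target accuracy. We determine, up to logarithms, how far this bound can be improved. Without jumps, the worst-case number of hops is $\kappa+(S+\sqrt{\kappa S})/\eta$. For their algorithm, Metropolis–Hastings with Lévy Jumps (MHLJ), under the best choice of all its parameters, it is $\kappa+(S+\kappa^{1-a}S^{a})/\eta$, where $a=(\sqrt5-1)/2$. The lower bounds hold on regular graphs with equal smoothness constants, where there is no entrapment and no error gap. Finally, redrawing the scale of the jumps once per relaxation time achieves the additive bound $\kappa+S/\eta$.

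**Index Terms.** Decentralized learning, Markov SGD, Lévy jumps, lower bounds.

## I. INTRODUCTION

In random-walk learning, one model travels through a network and takes gradient steps on the data of the nodes it visits. No server is needed, but successive gradients are dependent. It is important to know what this dependence costs.

For strongly convex losses, centralized SGD needs $\tilde O(\kappa+S)$ steps [3]. Liu, Dwyer and El Rouayheb [1, Corollaries 1 and 2] obtain $\tilde O(\kappa S/\eta)$ for random walks. They attribute both the factor $1/\eta$ and the product form to dependent sampling. They also introduce jumps, in order to free the walk from nodes of large importance weight.

We ask how much of the product is necessary, and whether jumps change the answer. We consider three designs.

1. **No jumps.** The model is updated at every hop.
2. **MHLJ.** After each update, an independent coin decides whether to make a jump of truncated geometric length.
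3. **Multiscale jumps.** The mean jump length is a random power of two, redrawn every $1/\eta$ hops.

The three designs have different worst-case costs, even when every hop of every jump is counted.

| Design | Hops, up to logarithms |
|---|---|
| Bound of [1] | $\kappa S/\eta$ |
| No jumps, or jumps of bounded length | $\kappa+(S+\kappa^{1/2}S^{1/2})/\eta$, tight |
| MHLJ, best parameters | $\kappa+(S+\kappa^{0.381\ldots}S^{0.618\ldots})/\eta$, tight |
| Multiscale jumps | $\kappa+S/\eta$ |

For constant $S$ and $\eta=1/\kappa$, the four rows are $\kappa^2$, $\kappa^{1.5}$, $\kappa^{1.381\ldots}$ and $\kappa$.

### A. Previous Work

**Random-walk learning.** The closest result is due to Even [4]. For smooth, strongly convex local losses, he proves the upper bound $\tilde O(\kappa+\tau\kappa S)$, where $\tau$ is the mixing time, and a lower bound of order $\tau S$. Beznosikov et al. [5] obtain $\tilde O(\tau((1+\delta^2)\sqrt\kappa+S))$ by batching and acceleration. Their noise-growth parameter $\delta$ can be of order $\kappa$ in our setting, and their lower bounds do not require strongly convex local losses. Sarkar et al. [6] prove high-probability bounds with optimal dependence on $\tau$. We know of no earlier lower bound beyond $\kappa+S/\eta$ for the algorithms and assumptions considered here.

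**Skipping samples.** Updating once per mixing time [7], [8] imitates independent sampling, but multiplies both $\kappa$ and $S$ by $\tau$. Random dyadic scales appear in the multilevel gradient estimators of [9] and [5]. Our multiscale rule forms no such estimator and stores no gradients.

**Related techniques.** Terms proportional to $\sqrt{\kappa/\epsilon}$ are familiar from random reshuffling [10] and gossip SGD [11]. Our upper bounds use the Poisson equation [12] and the stationary law of constant-step SGD [13]. The lower bounds borrow two ideas. Many small projections can move a point far with little loss of norm, as in Hundal's example [14]. Huber functions are standard hard cases for gradient methods [15].

### B. Contributions

- **A lower bound for every tuning of MHLJ.** We construct losses that recover cheaply from a jump through a hierarchy of time scales. A matching upper bound shows that the resulting golden-ratio exponent is exact.
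- **The exact cost without jumps.** We replace $\kappa S$ by $S+\sqrt{\kappa S}$ and show that this cannot be improved. Thus long jumps give a polynomial gain even without entrapment.
- **An additive rate.** A small change to the jump rule removes the interaction between $\kappa$ and $\eta$, up to logarithms.

### C. Organization

Section II fixes the setting, and Section III explains the obstruction informally. Section IV states the results. Section V constructs the hard instances, and Section VI contains the proofs.

## II. PROBLEM SETTING

### A. Network and Objective Function

Let $P$ be a transition matrix on a finite graph, with stationary distribution $\pi$. Node $v$ holds a loss $f_v$, and $x^*$ minimizes $\sum_v\pi_vf_v$. One transition of $P$ is a *hop*.

### B. Random-Walk Learning with Jumps

At iteration $t$, MHLJ computes
$$x^{t+1}=x^t-\gamma\nabla f_{v_t}(x^t),\qquad 0<\gamma\le 1/L,$$
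and then makes a *move* of $d_t$ hops. With probability $1-p_J$, we have $d_t=1$. Otherwise the move is a *jump*, and $d_t$ is geometric with parameter $p_d$, conditioned to lie in $\{1,\dots,r\}$. The cost of $T$ iterations is the expected number of hops, $H=T\,\mathbb E d_t$.

### C. Assumptions

*Assumption 1.* Each $f_v$ is $L$-smooth and $\mu$-strongly convex.

*Assumption 2.* $\sum_v\pi_v\|\nabla f_v(x^*)\|^2\le\sigma^2$.

*Assumption 3.* We have $v_0\sim\pi$, and $P$ has norm at most $1-\eta$ on the mean-zero functions in $L^2(\pi)$.

For a target accuracy $\epsilon$, put
$$\kappa=\frac L\mu,\qquad S=\frac{\sigma^2}{\mu^2\epsilon},\qquad N=2+\frac{\gamma L}{\eta},\qquad a=\frac{\sqrt5-1}2 .$$
Note that $a^2=1-a$, $a^3=2a-1$ and $1/(1+a)=a$. We take $\kappa\ge2$, $S$ larger than an absolute constant, and $1/\eta\ge4$ an integer. The letters $c,C$ denote positive absolute constants.

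An instance is *homogeneous* if the graph is regular with self-loops, $P$ is simple random walk, all smoothness constants $L_v$ equal $L$, and $\|\nabla f_v(x^*)\|\le\sigma$ for every $v$. Such instances satisfy Assumptions 1–4 of [1]. On them, the algorithm above is exactly Algorithm 1 of [1].

**Definition 1.** Parameters $(\gamma,p_J,p_d,r,T)$ are *$\epsilon$-accurate* if $\mathbb E\|x^T-x^*\|^2\le\epsilon$ on every homogeneous instance with $\|x^0-x^*\|\le\sigma/\mu$.

### D. Weighted Sampling

Our upper bounds need only Assumptions 1–3. For weighted sampling, take $P=P_{IS}$ and the reweighted losses $(\bar L/L_v)f_v$ of [1]. Then $L=\bar L$, one may take $\sigma^2=\bar L\sigma_*^2/L_{\min}$, and $\mu$ denotes the strong convexity constant of the reweighted losses. In this generality our jumps follow $P$, whereas those of [1] choose uniform neighbors and may change the stationary distribution.

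## III. THE DRAGGING PROBLEM

This section gives intuition and is not used in the proofs. Give each node a unit vector $\psi_v$, with mean zero over the nodes, and consider
$$f_v(x)=\frac\mu2\|x\|^2-\sigma\langle\psi_v,x\rangle+\frac L{16}\big(\alpha\|x\|-\langle\psi_v,x\rangle\big)_+^2 .\tag{1}$$
The optimum is $0$, and the last term vanishes on a cone around $\psi_v$.

When $\psi_{v_t}$ turns slowly, the cone drags the model along through many small corrections. The loss of norm is quadratic in the size of each correction, so dragging is cheap. Meanwhile the model stays aligned with the current $\psi_v$. The linear terms then keep pushing it outward instead of cancelling.

A long jump forces one large, expensive correction. However, the loss can contain a faster-varying feature that absorbs the shock while the slow feature catches up. That feature can in turn be protected by a still faster one.

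Let $A(n)$ be the squared distance that the model can be dragged in $n$ steps after landing, per unit of squared norm lost. If the inner recovery lasts $n'$ steps, both our construction and our upper bound lead to the balance
$$A(n)\approx n/n'\approx\sqrt{nA(n')} .$$
Substituting $A(n)=n^a$ gives $a^2+a=1$.

## IV. MAIN RESULTS

### A. The Limit of MHLJ

**Theorem 1 (Complexity of MHLJ).**

(i) Every $\epsilon$-accurate choice of parameters has
$$H\ge c\left(\kappa+\frac S\eta+\frac{\kappa^{1-a}S^a}{\eta\log^6(\kappa/\eta)}\right).$$

(ii) Under Assumptions 1–3, if $\gamma\le1/(4L)$, $p_J=p_d=\eta$ and $r\ge\eta^{-1}\log(2T)$, then $H\le2T$ and
$$\mathbb E\|x^T-x^*\|^2\le4(1-\gamma\mu)^T\|x^0-x^*\|^2+C\frac{\gamma\sigma^2}{\eta\mu}(N\log N)^a .$$

### B. Revisiting Random-Walk SGD

**Theorem 2 (No jumps or short jumps).**

(i) Every $\epsilon$-accurate choice of parameters has
$$H\ge c\left(\kappa+\frac S\eta+\frac1\eta\sqrt{\frac{\kappa S}{r}}\right).$$
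The case $r=1$ is the algorithm without jumps.

(ii) Under Assumptions 1–3, if $\gamma\le1/(4L)$, then for any jump parameters,
$$\mathbb E\|x^T-x^*\|^2\le2(1-\gamma\mu)^T\|x^0-x^*\|^2+C\frac{\gamma\sigma^2}{\eta\mu}N .$$

In [1, Theorem 2], the factor in place of $N$ is $\kappa$. Part (i) shows that jumps of bounded length, such as $r=3$ in the experiments of [2], leave the worst-case exponent unchanged.

### C. Overcoming Dragging

> **Algorithm 1 (Multiscale jumps).** Let $k=\lceil\log_2N\rceil$. Repeat the following.
> 1. Draw $j$ uniformly from $\{0,\dots,k\}$.
> 2. Make $1/\eta$ hops. At each node $v$ reached, independently with probability $2^{-j}$, replace $x$ by $x-\gamma\nabla f_v(x)$.

**Theorem 3.** Under Assumptions 1–3, let $\gamma\le\min\{1/(4L),\eta/\mu\}$. After $H$ hops, with $\eta H$ an integer, the model $x$ of Algorithm 1 satisfies
$$\mathbb E\|x-x^*\|^2\le2e^{-c\gamma\mu H/\log N}\|x^0-x^*\|^2+C\frac{\gamma\sigma^2}{\eta\mu}\log^4N .$$

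**Corollary 1.** Up to factors polylogarithmic in $\kappa S/\eta$, the least cost of $\epsilon$-accuracy is $\kappa+(S+\sqrt{\kappa S})/\eta$ for bounded $r$, and $\kappa+(S+\kappa^{1-a}S^a)/\eta$ for unrestricted MHLJ. Algorithm 1 achieves it in $\tilde O(\kappa+S/\eta)$ hops.

### D. Further Discussion

*Remark 1 (Role of the jumps).* Our hard instances have no heavy nodes, and jumps preserve their stationary distribution. The gain from long jumps is therefore separate from the escape mechanism of [1]. To obtain it, both the jump length and the time between jumps can be set to the relaxation time.

*Remark 2 (Scope).* The lower bounds concern the last iterate with a constant step size, as in [1]. The hard instance may depend on the algorithm's parameters, and its graph is finite but very large. We do not determine the exponents on particular sparse graphs such as the ring. We make no claim about iterate averaging or methods that store gradients.

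## V. HARD INSTANCES

### A. Networks and Features

Let $G_1$ consist of two cliques joined by a perfect matching. Each clique has $2/\eta-1$ nodes and all self-loops. Let $\operatorname{sgn}(v)=\pm1$ indicate the clique. Simple random walk on $G_1$ has eigenvalues $1$, $1-\eta$ and $\pm\eta/2$, and $\operatorname{sgn}$ is an eigenfunction for $1-\eta$.

The nodes of $G_D$ are $D$-tuples of nodes of $G_1$, adjacent when they are adjacent in every coordinate. This graph is regular and has self-loops. Its walk consists of $D$ independent walks on $G_1$, so its gap is $\eta$. Put
$$\psi_v=D^{-1/2}\big(\operatorname{sgn}(v^1),\dots,\operatorname{sgn}(v^D)\big).$$

Given integers $1=m_0\le m_1\le\dots\le m_k$, place the unit vectors $\psi_v^j=\psi_v^{\otimes m_j}$ in $k+1$ mutually orthogonal spaces. The initial model is $x^0=\rho_0\mathbf e$, where the unit vector $\mathbf e$ is orthogonal to all these spaces.

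To make $L_v$ exactly $L$, append to every instance one coordinate $z$ with loss $Lz^2/2$, started at zero. It never moves.

### B. One Cone

For Theorem 2 we use (1), with $\alpha\le1/4$ and $\rho_0=\alpha\sigma/\mu$. The penalty is convex. Its gradient is continuous, and its Hessian is almost everywhere at most $\frac L8[(1+\alpha)^2+\alpha(1+\alpha)]\le L/2$. Also $\nabla f_v(0)=-\sigma\psi_v$, so $x^*=0$.

### C. A Hierarchy of Cones

Let $B=\eta H$ and $\Lambda=C_1\log(\kappa/\eta)$. We first choose a small absolute constant $\alpha_0\le1/4$, and then a large absolute constant $C_1$. The construction is needed only when
$$\gamma\mu T>1/4,\qquad 1\le B\le\kappa/\Lambda^9 .\tag{2}$$
In this case $\kappa/4<T\le\kappa/\eta$. Set
$$\lambda=\frac{\gamma L}\Lambda,\qquad \alpha^2=\min\Big\{\alpha_0^2,\frac{\kappa^a}{B^{1+a}\Lambda^9}\Big\},\qquad \rho_0=\frac{\alpha\sigma}{4\mu},$$
$$J=\min\Big\{\max(p_JT,B),\frac\kappa{\Lambda^3}\Big\},\qquad n_0=\frac\kappa{\Lambda^3J},\qquad R_0=\Lambda^2\alpha\rho_0\frac BJ .$$
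Then $\alpha^2\ge1/\kappa$, $n_0\ge1$ and $\eta\le B/T\le J/T\le1$. For $j\ge1$, define
$$n_j=n_{j-1}^{a^2},\quad w_j=n_j^{-1/2},\quad \theta_j=\lambda n_{j-1}^{-a},\quad R_j=w_jR_{j-1},\quad \delta_j=8\theta_jR_j/\lambda .$$

Let $k\ge1$ be the first index with $n_k\le2$. Since $k=O(\log\log\kappa)$, we can make $k^2/\Lambda$ as small as needed by increasing $C_1$. If $k\ge2$, then $n_0>1$ and hence $J\ge p_JT$.

Put $R_*^2=R_0^2n_0^{-a}$. The identities for $a$ give $R_j^2=R_*^2n_j^a$ and
$$w_j^2\theta_j=\frac\lambda{n_{j-1}},\qquad n_{j-1}\delta_j^2=64R_*^2,\qquad n_j\delta_jR_j=8R_*^2,\qquad \frac{R_0}{w_1}=\frac{n_0\delta_1}8 .\tag{3}$$
The sequences $\theta_j$ and $\delta_j$ are nondecreasing, and $R_k\le\delta_k$ because $n_{k-1}\le7$. Moreover,
$$\lambda\ge\theta_j\ge\frac\lambda{n_0}=\gamma\mu\Lambda^2J\ge\frac{\Lambda^2J}{4T}\ge\eta .\tag{4}$$
Take $m_j=\lceil2\theta_j/\eta\rceil$ for $j\ge1$, so that
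$$\theta_j\le1-(1-\eta)^{m_j}\le3\theta_j .\tag{5}$$

At node $v$, write $u_j=\langle\psi_v^j,x\rangle$. With $b_0=\delta_0=0$, define
$$h_0=\alpha\|x\|-u_0,\quad h_j=w_jh_{j-1}-u_j,\quad b_j=w_j(b_{j-1}+\delta_{j-1}),\quad \ell_j=h_j-b_j .$$
Note that $b_j+\delta_j\le k\delta_j$. Let $\operatorname{hub}_\delta(s)=\int_0^{s_+}\min(t,\delta)\,dt$. The loss is
$$f_v(x)=\frac\mu2\|x\|^2-\sigma u_0+\frac L\Lambda\Big[\frac12(\|x\|-\rho_0)_+^2+\sum_{j=1}^k\operatorname{hub}_{\delta_j}(\ell_j)\Big].\tag{6}$$

Each $h_j$ is convex and positively homogeneous. It is $O(\sqrt k)$-Lipschitz and has Hessian at most $1/\|x\|$. Hence the bracket is convex and $O(k^2)$-smooth, and Assumption 1 holds. Again $\nabla f_v(0)=-\sigma\psi_v$ and $x^*=0$.

## VI. PROOFS

We translate so that $x^*=0$. The upper bounds compare the distance the model travels with the loss it accumulates. The lower bounds reduce to scalar recursions.

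### A. Intermediate Lemmas

Let $g_v=\nabla f_v(0)$ and $\phi_v(x)=f_v(x)-f_v(0)-\langle g_v,x\rangle$. Then $\phi_v(x)\ge\mu\|x\|^2/2$ and $\|\nabla\phi_v\|^2\le2L\phi_v$. For $\gamma\le1/(4L)$, an update $x\mapsto x^+$ therefore satisfies, for every $z$,
$$\|x^+-z\|^2\le\|x-z\|^2+2\gamma\langle\nabla\phi_v(x)+g_v,z-x\rangle+\gamma\phi_v(x)+2\gamma^2\|g_v\|^2 .\tag{7}$$

Each update is a $(1-\gamma\mu)$-contraction. Running the algorithm from time $-\infty$ thus defines a bounded stationary model $\bar x$, which depends only on the past. Coupling with it gives
$$\mathbb E\|x^T\|^2\le2(1-\gamma\mu)^{2T}\|x^0\|^2+8\,\mathbb E\|\bar x\|^2 .\tag{8}$$

We study the stationary process over an *epoch*. An epoch starts at $(x_0,v_0)$, makes hops $1,\dots,m$, and updates at a set $U$ of $K$ of these hops. The pair $(m,U)$ is determined by coins independent of $x_0$ and of the walk. Let $x_i$ be the model on arrival at hop $i$, and let $\Delta$ be the largest distance from $x_0$ reached in the epoch. Put
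$$\Gamma=\frac\gamma\eta,\qquad \mathcal D=\mathbb E\sum_{i\in U}\gamma\phi_{v_i}(x_i),\qquad \Xi=\gamma\sum_{i\in U}\|g_{v_i}\| .$$
Write $|Y|_*=\mathbb E[Y^2\mid\text{coins}]^{1/2}$. Then $|\Xi|_*\le\gamma K\sigma$, and Cauchy–Schwarz gives
$$\Delta^2\le4\gamma LK\sum_{i\in U}\gamma\phi_{v_i}(x_i)+2\Xi^2 .\tag{9}$$

**Lemma 1.** Suppose that the final pair $(x_{\rm end},v_m)$ has the law of $(x_0,v_0)$, that $\mathbb E(1-\eta)^m\le1/2$, and that $\mathbb EK^2\le2/\eta^2$. If $A\ge1$ and
$$\mathbb E\big[(1+\eta K)|\Delta|_*\big]\le\sqrt{A(\mathcal D+\Gamma^2\sigma^2)},\tag{10}$$
then $\mathcal D\le CA\Gamma^2\sigma^2$.

*Proof.* Let $b(v)=\mathbb E[\gamma\sum_{i\in U}g_{v_i}\mid v_0=v]$. Sum (7) with $z=0$, and use convexity and stationarity:
$$\mathcal D\le2\,|\mathbb E\langle b(v_0),x_0\rangle|+2\,\mathbb E[\Xi\Delta]+2\,\mathbb E\Xi^2 .$$
The function $b$ has mean zero and $L^2(\pi)$ norm at most $2\Gamma\sigma$. Hence $\hat b=\sum_{n\ge0}(\mathbb EP^m)^nb$ has norm at most $4\Gamma\sigma$. The Markov property and stationarity give
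$$\mathbb E\langle b(v_0),x_0\rangle=\mathbb E\langle\hat b(v_0)-\hat b(v_m),x_0\rangle=\mathbb E\langle\hat b(v_m),x_{\rm end}-x_0\rangle .$$
Given the coins, $v_m$ has law $\pi$. The last expression is therefore at most $4\Gamma\sigma\,\mathbb E|\Delta|_*$ in absolute value. Also $\mathbb E[\Xi\Delta]\le\Gamma\sigma\,\mathbb E[\eta K|\Delta|_*]$. Thus
$$\mathcal D\le8\Gamma\sigma\sqrt{A(\mathcal D+\Gamma^2\sigma^2)}+4\Gamma^2\sigma^2,$$
which implies the claim. ∎

For the lower bounds, define the *ideal system* by replacing the features along the walk with vectors that satisfy exactly
$$\langle\psi^j_{v_s},\psi^j_{v_t}\rangle=(1-\eta)^{m_j(d_s+\dots+d_{t-1})},\qquad s\le t .$$

**Lemma 2.** In the ideal system, a move of $d$ hops multiplies $u_j$ by $(1-\eta)^{m_jd}$. For the losses (1) and (6), $\liminf_{D\to\infty}\mathbb E\|x^T\|^2$ is at least its value in the ideal system.

*Proof.* The iterate $x^{t+1}$ is a linear combination of $\mathbf e$ and the features at $v_0,\dots,v_t$. This gives the first claim.

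For the second, condition on the move lengths. By the law of large numbers over the $D$ coordinates, the Gram matrix of the features converges in probability to the ideal one. In the update formulas below, the coefficient of $x$ is positive, so the ideal iterates are nonzero. By induction, the coefficients of $x^T$ and its norm are continuous functions of the Gram matrix at the ideal point. Fatou's lemma finishes the proof. ∎

From now on, let $B=\eta H$, $\xi_t=1-(1-\eta)^{d_t}$ and $\Psi=\mathbb E\xi_t$. Since $\xi_t\le\eta d_t$, we have $\Psi\le B/T$. The next lemma adapts the standard example in [4, Proposition 1].

**Lemma 3.** Every $\epsilon$-accurate choice of parameters has $\gamma\mu T>1/4$, $H\ge\kappa/4$ and $B\ge cS\ge1$.

*Proof.* If $\gamma\mu T\le1/4$, take $f_v(x)=\mu x^2/2$ and $x^0=\sigma/\mu$. The error is at least $9\sigma^2/(16\mu^2)>\epsilon$. So $\gamma\mu T>1/4$, and $H\ge T>\kappa/4$.

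Next take $f_v(x)=\mu x^2/2-\sigma\operatorname{sgn}(v)x$ on $G_1$, with $x^0=0$. Let $T'=\lceil1/(4\gamma\mu)\rceil\le T$. Keeping only the terms with $s,t<T'$,
$$\mathbb E(x^T)^2=\gamma^2\sigma^2\sum_{s,t<T}(1-\gamma\mu)^{s+t}(1-\Psi)^{|s-t|}\ge c\gamma^2\sigma^2T'\min(T',1/\Psi)\ge\frac{c\sigma^2}{\mu^2\max(1,B)} .$$
As $S$ exceeds a large constant, accuracy forces $B\ge cS\ge1$. ∎

### B. Proof of Theorem 2

*Upper bound.* The matrix $\mathbb EP^{d_t}$ also satisfies Assumption 3, so it suffices to treat the case without jumps. Take $m=K=1/\eta$. By (9), condition (10) holds with $A=CN$. Stationarity gives $\mathcal D\ge\frac12\mu\Gamma\,\mathbb E\|\bar x\|^2$. Now apply Lemma 1 and (8).

*Lower bound.* By Lemma 3, it remains to show that $B\ge c\sqrt{\kappa S/r}$. If $B\ge\kappa/400$, this follows from $B\ge cS$. Assume $B<\kappa/400$, and use (1) in the ideal system.

Let $\lambda=\gamma L/8$, so that $\lambda T>\kappa/32$. Write $\rho=\|x\|$, $u=\langle\psi_v,x\rangle/\rho$ and $y=(\alpha-u)_+$. The update is
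$$x^+=(1-\gamma\mu-\alpha\lambda y)x+(\gamma\sigma+\lambda y\rho)\psi_v .$$
Inductively, $u\ge0$ and the first coefficient lies in $(0,1]$. So $x^+$ has the direction of $x/\rho+s\psi_v$ for some $s\ge\lambda y$.

The cosine of this direction with $\psi_v$ has $s$-derivative $(1-u^2)(1+2su+s^2)^{-3/2}\ge0$. When $y>0$ and $s\le\lambda y$, the derivative is at least $1/2$. The move then multiplies the cosine by $1-\xi_t$. Therefore
$$y_{t+1}\le(1-\lambda/2)y_t+\alpha\xi_t,\qquad y_0=\alpha .$$
The $\xi_t$ are independent, with $\mathbb E\xi_t^2\le r\eta\Psi$. Unrolling the recursion gives
$$\frac{\mathbb Ey_t}\alpha\le\Big(1-\frac\lambda2\Big)^t+\frac{2\Psi}\lambda,\qquad \lambda\sum_{t<T}\mathbb Ey_t^2\le C\alpha^2\Big(1+\frac{B^2}\kappa+r\eta B\Big).$$

Taking the inner product of the update with $x/\rho$ yields $\rho^+\ge(1-\gamma\mu-\lambda y^2)\rho+\gamma\sigma(\alpha-y)$. Since $\rho_0=\alpha\sigma/\mu$, the deficit $z_t=(1-\rho_t/\rho_0)_+$ satisfies
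$$z_{t+1}\le(1-\gamma\mu)z_t+\lambda y_t^2+\gamma\mu y_t/\alpha,\qquad z_0=0 .$$
Hence
$$\mathbb Ez_T\le C\alpha^2(1+B^2/\kappa+r\eta B)+(16+64B)/\kappa .$$

Choose $\alpha^2=c/(1+B^2/\kappa+r\eta B)$ with $c$ small. Then $\mathbb Ez_T\le1/2$, so $\mathbb E\rho_T^2\ge\rho_0^2/4$. By Lemma 2, accuracy forces $B^2/\kappa+r\eta B\ge cS$. Finally, $B\ge\eta\kappa/4$ gives $r\eta B\le4rB^2/\kappa$, so $B^2\ge c\kappa S/r$. ∎

### C. Proof of Theorem 1(i)

By Lemma 3, it remains to show that $B\ge c\kappa^{1-a}S^a/\Lambda^6$. If $B>\kappa/\Lambda^9$, this follows from $B=B^{1-a}B^a$ and $B\ge cS$. So assume (2), and use (6) in the ideal system.

**Step 1: A typical sequence of moves.** Let $t_0=\lceil T/B\rceil$. We claim that, with probability at least $1/2$, the following all hold:

- there are at most $4p_JT$ jumps;
- $\sum_{t<t_0}\xi_t\le20$;
- for every interval $I\subseteq\{0,\dots,T-1\}$,
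$$\sum_{t\in I}\xi_t\le\Lambda B\Big(\frac1J+\frac{|I|}T\Big).\tag{11}$$

By Markov's inequality, the first two fail with probability at most $1/4$ and $1/10$. For the third, put $X=J\xi_t/B$. We show that $\mathbb Ee^{X/4}\le1+10J/T$.

If $J=B$, this follows from $X\le1$ and $\mathbb EX\le J/T$. Otherwise $J\le p_JT$. A move that is not a jump has $X\le J/T$. A jump of length $d$ has
$$X\le\frac J{p_JT}\cdot\frac d{\mathbb Ed},$$
because $B\ge\eta Tp_J\mathbb Ed$. The truncated geometric law satisfies $\Pr(d>s+t)\le\Pr(d>s)\Pr(d>t)$ for integers $s,t\ge0$. Thus $\Pr(d>2i\,\mathbb Ed)\le2^{-i}$, and so $\mathbb Ee^{d/(4\mathbb Ed)}\le10$. Convexity of the exponential now gives the stated bound.

By Chernoff's inequality, (11) fails for a given interval with probability at most $e^{-\Lambda/4}$. There are at most $(\kappa/\eta)^2$ intervals, which proves the claim.

Fix such a sequence of moves. The rest of the argument is deterministic.

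**Step 2: One update.** A tilde denotes a value after the update, and a superscript $+$ denotes a value after the following move. Write
$$\rho=\|x\|,\qquad y_j=(\ell_j-\delta_j)_+,\qquad q_j=\lambda\min\{(\ell_j)_+,\delta_j\},\qquad W_j=w_1\cdots w_j .$$
Thus $q_0=0$ and $y_0=(h_0)_+$. Define $Q_k=q_k$ and $Q_j=q_j+w_{j+1}Q_{j+1}$. Differentiating (6) gives
$$x^+=\beta x+\gamma\sigma\psi_v^0+\sum_{j=0}^kQ_j\psi_v^j,\qquad \beta=1-\gamma\mu-\lambda\Big(1-\frac{\rho_0}\rho\Big)_+-\frac{\alpha Q_0}\rho .$$
As long as all $u_j\ge0$, we have
$$y_0\le\alpha\rho,\qquad h_j\le W_jy_0,\qquad(\ell_{j+1})_+=(w_{j+1}y_j-u_{j+1})_+,\qquad Q_j\le k\lambda(\ell_j)_+ .\tag{12}$$
These imply $\beta\in[1/2,1]$, so the $u_j$ remain nonnegative at all times.

Let $\mathcal L=\sum_{j\ge1}q_jh_j\ge0$. Expanding the definitions gives
$$\sum_{j\ge1}Q_ju_j=\sum_{j\ge1}q_j(W_jh_0-h_j)=Q_0y_0-\mathcal L .\tag{13}$$
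In particular, $\mathcal L\le Q_0y_0$. Since $W_jQ_j\le Q_0$, (12) also gives $\sum_{j\ge1}Q_j^2\le k^2\lambda Q_0y_0\le Q_0y_0$. Hence
$$\Big\|\beta x+\sum_{j\ge1}Q_j\psi_v^j\Big\|^2\le\beta^2\rho^2+3\alpha\rho Q_0,$$
and so $\rho^+\le\beta\rho+\gamma\sigma+(1+3\alpha)Q_0$. Using $\alpha\le1/4$, and then induction on $j$, we obtain
$$\tilde h_0\le\beta h_0-Q_0/2,\qquad \tilde h_j\le\beta h_j-Q_j\quad(j\ge1).\tag{14}$$

We also need an upper bound on $\rho$. The Huber part $F$ of (6) is convex, $L/2$-smooth and minimized at $0$. Thus $\|x/2-\gamma\nabla F(x)\|\le\rho/2$, and
$$\rho^+\le\rho-\lambda(\rho-\rho_0)_++\gamma\sigma .$$
It follows that $\rho\le\rho_0+\gamma\sigma/\lambda=\rho_0(1+4\Lambda/(\alpha\kappa))\le2\rho_0$ at all times.

**Step 3: Each level restores the preceding one.** For $0\le j<k$, abbreviate $w=w_{j+1}$, $u=u_{j+1}$, $Q=Q_{j+1}$ and $\theta=\theta_{j+1}$. Define
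$$Z_j=y_j+wu/4,\qquad \nu_j=w^2\theta/8=\lambda/(8n_j).$$
By (5), $u^+\le u-\theta u+Q$ for every move. By (12) and $\lambda\ge\theta$,
$$Q+\theta u\ge\theta\min\{\max(wy_j,u),\,8wR_j\}\ge\tfrac12\theta w\min(Z_j,R_j).$$
Consequently, for any real number $\omega$,
$$y_j^+\le y_j-wQ/2+\omega\quad\Longrightarrow\quad Z_j^+\le Z_j-\nu_j\min(Z_j,R_j)+\omega .\tag{15}$$
If $y_j\le R_j$, then $Q\ge\theta(wy_j-u)_+$, and (15) holds with $Z_j$ in place of the minimum.

**Step 4: The slow level.** Lemma 2 gives $h_0^+=(1-\xi_t)\tilde h_0+\xi_t\alpha\rho^+$. By (14),
$$y_0^+\le y_0-Q_0/2+2\alpha\rho_0\xi_t .\tag{16}$$
So (15) applies to $Z_0$ with $\omega=2\alpha\rho_0\xi_t$. Initially $Z_0=y_0=\alpha\rho_0$. Summing both inequalities over time and using (11),
$$\sum_{t<T}Q_0\le10\Lambda B\alpha\rho_0\le JR_0,\qquad \nu_0\sum_{t<T}\min(Z_0,R_0)\le5\Lambda B\alpha\rho_0 .\tag{17}$$
Since $\min(\alpha\rho_0/4,R_0)\ge\alpha\rho_0B/(4J)$, it follows that
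$$\#\{t<T:y_0>\alpha\rho_0/4\}\le\frac{20\Lambda J}{\nu_0}=\frac{160}{\gamma\mu\Lambda}.\tag{18}$$
Summing (16) only over $t<t_0$, and using $\mathcal L\le2\alpha\rho_0Q_0$, gives
$$\sum_{t<t_0}\mathcal L\le C\alpha^2\rho_0^2,\tag{19}$$
with $C$ independent of $\alpha_0$ and $C_1$.

We next show that $Z_0\le R_0$ at every time $t\ge t_0$. By (11) and (4), the terms $\omega$ over an interval $I$ sum to at most
$$4R_0/\Lambda+(|I|-1)\nu_0R_0/4 .$$
Each step with $Z_0>R_0/2$ subtracts at least $\nu_0R_0/2$ in (15). If $Z_0\le R_0/2$ at some time up to $t$, start from the last such time to get $Z_0(t)\le R_0/2+4R_0/\Lambda$. Otherwise,
$$Z_0(t)\le\alpha\rho_0+4R_0/\Lambda-t\nu_0R_0/4\le4R_0/\Lambda,$$
by $t\ge T/B$ and (4). This proves the claim. By (12), $y_j\le R_j$ for all $j$ from time $t_0$ on.

**Step 5: The fast levels.** Consider a one-hop move at a time $t\ge t_0$, and fix $j\ge1$. Let $\zeta=1-(1-\eta)^{m_j}\le3\theta_j$. The move removes a fraction $\eta$ of $\tilde u_0$, and a fraction at most $\zeta$ of each of $\tilde u_1,\dots,\tilde u_j$. Therefore
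$$h_j^+\le(1-\zeta)\tilde h_j+W_j\big[(\zeta-\eta)\tilde h_0+\eta\alpha\rho^+\big]\le(1-\zeta)\tilde h_j+4\theta_jR_j .$$
Here we used $\tilde h_0\le R_0$ and $2\eta\alpha\rho_0\le\theta_jR_0$, the latter by (4). With (14), this yields
$$\ell_j^+\le(\ell_j)_+-Q_j+\lambda\delta_j/2 .$$
If $y_j=0$, the right side is at most $(1-\lambda/2)\delta_j$, so $y_j^+=0$. If $j<k$ and both $y_j$ and $y_j^+$ are positive, then $q_j=\lambda\delta_j$, and Step 3 gives
$$Z_j^+\le(1-\nu_j)Z_j-\lambda\delta_j/2 .$$

Thus $Z_j+4n_j\delta_j$ contracts by the factor $1-\nu_j$ while $y_j$ stays positive. Also $Z_j\le\rho_0$ and $\rho_0/\delta_j\le n_0J/\alpha\le\kappa^2$. So in any run of one-hop moves, $y_j$ is positive at no more than $\Lambda n_j/\lambda$ times. For $k\ge2$ there are at most $4p_JT+1\le5J$ runs, and hence
$$\#\{t_0\le t<T:y_j>0\}\le5J\Lambda n_j/\lambda\qquad(1\le j<k).\tag{20}$$

Now $q_j\le\lambda\delta_j$, and $q_j=0$ unless $y_{j-1}>0$. For $j\ge2$, (20) gives
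$$\sum_{t\ge t_0}q_j\le5J\Lambda n_{j-1}\delta_j .$$
The same bound holds for $j=1$, by $q_1\le Q_0/w_1$, (17) and (3). For $j<k$, (20) also gives
$$\sum_{t\ge t_0}q_jy_j\le5J\Lambda n_j\delta_jR_j .$$
Finally, $h_j\le k\delta_j+y_j$ and $y_k\le R_k\le\delta_k$. Combining these estimates with (3),
$$\sum_{t\ge t_0}\mathcal L\le Ck^2\Lambda JR_*^2\le\Lambda^8\alpha^2\rho_0^2\,B^2J^{a-1}\kappa^{-a}\le\rho_0^2/\Lambda .\tag{21}$$
The last inequality uses $J\ge B$ and the definition of $\alpha$.

**Step 6: The model stays away from the optimum.** Homogeneity gives $\langle\nabla h_j,x\rangle=h_j$. Taking the inner product of the update with $x/\rho$,
$$\rho^+\ge\rho-\lambda(\rho-\rho_0)_+-\gamma\mu\rho+(\gamma\sigma u_0-\mathcal L)/\rho .$$
Suppose that $\rho\ge\rho_0/2$. If also $y_0\le\alpha\rho_0/4$, then $u_0\ge\alpha\rho/2$, and so $\gamma\sigma u_0/\rho\ge2\gamma\mu\rho_0\ge\gamma\mu\rho$. Hence
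$$\rho^+\ge\min(\rho,\rho_0)-2\gamma\mu\rho_0\mathbf 1\{y_0>\alpha\rho_0/4\}-2\mathcal L/\rho_0 .$$
By (18), (19) and (21), the subtracted terms total at most $\rho_0(322/\Lambda+C\alpha_0^2)<\rho_0/2$. By induction, $\|x^t\|\ge\rho_0/2$ for all $t\le T$.

Step 1 and Lemma 2 now give, for large $D$, a homogeneous instance with $\mathbb E\|x^T\|^2\ge c\alpha^2\sigma^2/\mu^2$. Accuracy forces $\alpha^2\le C/S$. As $S$ is large, this means that $B^{1+a}\ge c\kappa^aS/\Lambda^9$. Raising both sides to the power $a$ finishes the proof. ∎

### D. Proof of Theorem 1(ii)

We have $\mathbb Ed_t\le1+p_J/p_d=2$. The truncated jump lengths have joint density at most $(1-\frac1{2T})^{-T}\le2$ with respect to untruncated ones. So we may take $r=\infty$, at the price of a factor 2.

An epoch consists of one jump and the updates before the next jump. Thus $U=\{d,\dots,d+K-1\}$ and $m=d+K-1$, where $d$ and $K$ are independent geometric variables of parameter $\eta$.

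The jump coin is independent of the past, so the epoch starts in the stationary law. Decomposing that law according to the time of the last jump shows that the epoch ends in the same law, and that $\mathbb E\sum_{i\in U}\|x_i\|^2=\mathbb E\|\bar x\|^2/\eta$. Hence $\mathcal D\ge\frac12\mu\Gamma\,\mathbb E\|\bar x\|^2$. Also $\mathbb E(1-\eta)^m\le\mathbb E(1-\eta)^d\le1/2$ and $\mathbb EK^2\le2/\eta^2$. By Lemma 1 and (8), it suffices to prove (10) with $A=C(N\log N)^a$.

We compare the run with the runs that other landing times would have produced on the same walk. For $1\le s\le t$, let $z_t^s$ be obtained from $x_0$ by updating at hops $s,\dots,t-1$. Put $\Phi(s,t)=\gamma\phi_{v_t}(z_t^s)$. The probability
$$\Pr(d=s,\ t\in U)=\eta(1-\eta)^{t-1}=:\omega_t$$
does not depend on $s$, and $\mathcal D=\sum_{s\le t}\omega_t\,\mathbb E\Phi(s,t)$.

Let $\Delta(n)$ be the largest displacement during the first $\min(n,K)$ updates. For $0\le j\le n$,
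$$\sum_{t>j}\omega_t\,\mathbb E\|z_t^{t-j}-x_0\|^2\le\mathbb E\Delta(n)^2 .\tag{22}$$

Fix $1\le n'\le n$. Sum (7) with $z=x_0$ over the updates after the first $n'$, and use $2\Xi\Delta(n)\le\Delta(n)^2/2+2\Xi^2$. This gives
$$\mathbb E\Delta(n)^2\le2\,\mathbb E\Delta(n')^2+4\Sigma+2\mathcal D+8\,\mathbb E\Xi^2,$$
where
$$\Sigma=\sum_{n'\le t-s<n}\omega_t\,\mathbb E\,\gamma\langle\nabla\phi_{v_t}(z_t^s),x_0-z_t^s\rangle_+ .$$
For each $0\le j<n'$, convexity gives
$$\gamma\langle\nabla\phi_{v_t}(z_t^s),x_0-z_t^s\rangle_+\le\Phi(t-j,t)+\sqrt{2\gamma L\,\Phi(s,t)}\;\|z_t^{t-j}-x_0\| .$$
Average over $j$. Each $t$ occurs with at most $n$ values of $s$, so Cauchy–Schwarz and (22) yield
$$\Sigma\le\frac n{n'}\mathcal D+\sqrt{2\gamma Ln\,\mathcal D\,\mathbb E\Delta(n')^2}.$$

Put $M(n)=\mathbb E\Delta(n)^2/(\mathcal D+\Gamma^2\sigma^2)$ and $y=\gamma Ln$. We have shown that
$$M(n)\le2M(n')+6\sqrt{yM(n')}+C\,n/n' .\tag{23}$$
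The argument for (9) also gives $M(n)\le4y+4$.

We claim that $M(n)\le C_0y^a$ whenever $y\ge1$. For $y$ below any fixed constant $y_*$, this holds once $C_0$ is large. For $y\ge y_*$, choose $n'=\lceil y^{a^2}/(\gamma L)\rceil<n$. Then $1\le\gamma Ln'\le2y^{a^2}$ and $n/n'\le y^a$. By induction and (23),
$$M(n)\le4C_0y^{a^3}+6\sqrt{2C_0}\,y^{(1+a^3)/2}+Cy^a .$$
Since $(1+a^3)/2=a$, the right side is at most $C_0y^a$ when $y_*$, and then $C_0$, are large. This proves the claim.

Take $n=\lceil2\eta^{-1}\log N\rceil$. On $\{K\le n\}$ we have $\Delta=\Delta(n)$, and $M(n)\le C(N\log N)^a$. By (9) and Cauchy–Schwarz, the event $\{K>n\}$ contributes at most
$$2\sqrt{\mathcal D\;\mathbb E[(1+\eta K)^2\gamma LK;\,K>n]}+C\Gamma\sigma$$
to the left side of (10). The expectation under the root is at most $CNe^{-\eta n/2}\le C$. This proves (10). ∎

### E. Proof of Theorem 3

An epoch is one round of Algorithm 1, so $m=1/\eta$. We use the process that is stationary at the ends of rounds.

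Run all levels from the same $x_0$ on the same walk. Level $j$ updates at hop $i$ when $\chi_i\le2^{-j}$, where the coins $\chi_i$ are independent and uniform on $[0,1]$. Let $x_i^{[j]}$ be its model on arrival. Its expected loss is
$$\mathcal D_j=2^{-j}\sum_i\mathbb E\,\gamma\phi_{v_i}(x_i^{[j]}),$$
and $\mathcal D=\frac1{k+1}\sum_j\mathcal D_j$.

The distance between levels $j$ and $j+1$ does not increase when both update or neither does. Level $j$ updates alone with probability $2^{-j-1}$. At such a hop, apply (7) with $z=x_i^{[j+1]}$, and use
$$\langle\nabla\phi_v(x),z-x\rangle\le\phi_v(z)-\phi_v(x).$$
Summing, and absorbing the noise term as in the preceding proof, gives
$$\mathbb E\max_i\|x_i^{[j]}-x_i^{[j+1]}\|^2\le4\mathcal D_{j+1}+8\Gamma^2\sigma^2,$$
where the maximum includes the end of the epoch.

At level $k$ we have $\gamma L\,\mathbb EK\le1$. By (9), its displacement satisfies $\mathbb E|\Delta^{[k]}|_*\le2\sqrt{\mathcal D_k}+2\Gamma\sigma$. The triangle inequality across levels now gives, for every $j$,
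$$\mathbb E|\Delta^{[j]}|_*\le C\sum_{i=0}^k\big(\sqrt{\mathcal D_i}+\Gamma\sigma\big)\le C(k+1)\sqrt{\mathcal D+\Gamma^2\sigma^2}.\tag{24}$$
Lemma 1 yields $\mathcal D\le C(k+1)^2\Gamma^2\sigma^2$.

Level $0$ updates at every hop, so (24) bounds the ordinary $L^2$ norm of $\Delta^{[0]}$. Strong convexity, $\mathcal D_0\le(k+1)\mathcal D$ and $\mu\Gamma\le1$ then give
$$\mathbb E\|x_0\|^2\le\frac{4\mathcal D_0}{\mu\Gamma}+2\,\mathbb E(\Delta^{[0]})^2\le C(k+1)^4\frac{\Gamma\sigma^2}\mu .$$

Every epoch is nonexpansive. Independently, with probability $1/(k+1)$, it contracts distances by the factor $(1-\gamma\mu)^m\le1-\mu\Gamma/2$. Coupling with the stationary process, as in (8), proves the theorem. ∎

### F. Proof of Corollary 1

The lower bounds are Theorems 2(i) and 1(i). For the upper bounds, put $z=\gamma\mu/\eta$, so that $N=2+\kappa z$.

Up to logarithms, the noise terms in Theorems 2, 1 and 3 equal $\epsilon Sz(2+\kappa z)^b$, with $b=1$, $a$ and $0$ respectively. We can make each at most $\epsilon/2$, while keeping $\gamma\le1/(4L)$, by taking
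$$1/z=\tilde O\big(\kappa\eta+S+(\kappa^bS)^{1/(1+b)}\big).$$
The initial error then falls below $\epsilon/2$ within $\tilde O(1/(\gamma\mu))=\tilde O(1/(\eta z))$ hops. For $b=a$, we have $(\kappa^bS)^{1/(1+b)}=\kappa^{1-a}S^a$. ∎

## REFERENCES

[1] Z. Liu, M. Dwyer and S. El Rouayheb, "Decentralized learning via random walk with jumps," arXiv:2604.12260, 2026.

[2] Z. Liu, S. El Rouayheb and M. Dwyer, "The entrapment problem in random walk decentralized learning," *ISIT*, 2024, arXiv:2407.20611.

[3] D. Needell, N. Srebro and R. Ward, "Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz algorithm," *NeurIPS*, 2014.

[4] M. Even, "Stochastic gradient descent under Markovian sampling schemes," *ICML*, 2023, arXiv:2302.14428.

[5] A. Beznosikov, S. Samsonov, M. Sheshukova, A. Gasnikov, A. Naumov and E. Moulines, "First order methods with Markovian noise: From acceleration to variational inequalities," *NeurIPS*, 2023, arXiv:2305.15938.

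[6] D. Sarkar, A. Chakrabartty and V. Aggarwal, "High-probability PL-SGD with Markovian noise: Optimal mixing and tail dependence," arXiv:2606.26316, 2026.

[7] G. Bresler, P. Jain, D. Nagaraj, P. Netrapalli and X. Wu, "Least squares regression with Markovian data: Fundamental limits and algorithms," *NeurIPS*, 2020, arXiv:2006.08916.

[8] H. Hendrikx, "A principled framework for the design and analysis of token algorithms," *AISTATS*, 2023.

[9] R. Dorfman and K. Y. Levy, "Adapting to mixing time in stochastic optimization with Markovian data," *ICML*, 2022.

[10] K. Mishchenko, A. Khaled and P. Richtárik, "Random reshuffling: Simple analysis with vast improvements," *NeurIPS*, 2020.

[11] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi and S. Stich, "A unified theory of decentralized SGD with changing topology and local updates," *ICML*, 2020.

[12] A. Benveniste, M. Métivier and P. Priouret, *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

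[13] A. Dieuleveut, A. Durmus and F. Bach, "Bridging the gap between constant step size stochastic gradient descent and Markov chains," *Annals of Statistics*, 2020, arXiv:1707.06386.

[14] H. S. Hundal, "An alternating projection that does not converge in norm," *Nonlinear Analysis*, vol. 57, 2004.

[15] Y. Drori and M. Teboulle, "Performance of first-order methods for smooth convex minimization: A novel approach," *Mathematical Programming*, vol. 145, 2014.
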